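# A SIGN-CHANGE PROOF OF LEWIS'S CONJUGACY FORMULA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis proved that, for a symmetric function of the eigenvalues of a Hermitian matrix, the Fenchel conjugate can be computed on the eigenvalues alone. We give a short proof, with no convexity or continuity assumption on the function. It uses the spectral theorem, compactness of the unitary group, and one calculation, which changes the sign of a row and a column. The same calculation leads to the Fan–Theobald trace inequality, with its case of equality, and to Lewis's description of subgradients. The proofs also cover real symmetric matrices.

**Key words.** spectral function, Fenchel conjugate, trace inequality, simultaneous diagonalization, subdifferential

**AMS subject classifications.** 15A42, 15A45, 49N15, 90C25

## 1. Introduction.

Von Neumann [17] showed that duality between unitarily invariant matrix norms reduces to duality between norms of the singular values. Lewis [10] found the counterpart for functions of eigenvalues, and his theorem is the subject of this note.

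Let $\mathcal H$ be the real space of $n\times n$ Hermitian matrices, with inner product $\operatorname{tr}XY$, and let $\lambda(X)\in\mathbb R^n$ list the eigenvalues of $X$ in nondecreasing order. A function $f:\mathbb R^n\to(-\infty,+\infty]$ is *symmetric* if permuting its arguments does not change its value. For such $f$, put $f_{\mathcal H}(X)=f(\lambda(X))$. The *conjugates* of these two functions are

$$f^*(y)=\sup_{x\in\mathbb R^n}\{x^Ty-f(x)\},\qquad (f_{\mathcal H})^*(Y)=\sup_{X\in\mathcal H}\{\operatorname{tr}XY-f_{\mathcal H}(X)\}.\tag{1.1}$$

Lewis's main result [10, Theorem 2.3] is that every symmetric $f$ satisfies

$$(f_{\mathcal H})^*=(f^*)_{\mathcal H}.\tag{1.2}$$

One consequence is the lower semicontinuous case of Davis's theorem [4] that $f_{\mathcal H}$ inherits convexity from $f$ (see [14] for another proof of Davis's theorem).

For an example, let $f$ vanish at the permutations of $\lambda(X)$ and equal $+\infty$ elsewhere. Up to a rearrangement of scalars, (1.2) then yields the inequality

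$$\operatorname{tr}XY\le\lambda(X)^T\lambda(Y),\tag{1.3}$$

which is associated with von Neumann [17] and Fan [6], and whose case of equality is due to Theobald [16]. Conversely, (1.2) follows quickly from (1.3), so the inequality contains the difficulty. The short modern treatments of (1.2) and its relatives either quote the inequality [5] or build it into their axioms [3, 9, 11]. To make them self-contained, one usually follows one of three routes.

1. *Stationarity.* Maximize $\operatorname{tr}U^*XUY$ over unitary $U$. Differentiate to see that the optimal $U^*XU$ commutes with $Y$, and apply the theorem that commuting Hermitian matrices are simultaneously diagonalizable. Lewis does this with Lagrange multipliers, following [13]. It is quicker to differentiate along one-parameter groups, as in [7].
2. *Doubly stochastic matrices.* Write $\operatorname{tr}XY=\lambda(X)^TD\lambda(Y)$ with $D$ doubly stochastic, and apply Birkhoff's theorem (see [8] and [2, §1.2]).
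3. *Partial sums.* First bound the partial sums of diagonal entries by partial sums of eigenvalues, or the trace of a product of two projections by their ranks. Then sum by parts (see [6, 12] for this circle of ideas). Compactness is not needed, but the case of equality takes a further argument.

The proof below is closest to the first route. It keeps the maximization and removes both the differentiation and the theorem on commuting matrices. The idea is to diagonalize $X+Y$. In that basis every off-diagonal term of $\operatorname{tr}XY=\sum_{i,j}X_{ij}Y_{ji}$ is nonpositive, and negating a row and the corresponding column of $X$ reverses the signs of some of them. At a maximum they must therefore vanish. This one observation also replaces Birkhoff's theorem in the second route, and the preliminary inequality and summation by parts in the third. We pass from it directly to (1.2), without any eigenvalue or rearrangement inequality.

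The ingredients have precedents. Conjugation by diagonal sign matrices is standard in the study of pinchings [1]. Wilf [18] proves the spectral theorem by combining compactness with an explicit improving step. Passing to the sum $X+Y$ is a known way to analyze equality in (1.3) *once the inequality is available*: see [7, Proposition 3.5], and compare [3, 11]. What I have not found in the literature is the use of sign changes in an eigenbasis of the sum to prove (1.2) or (1.3) in the first place. The results themselves are all known.

Section 2 proves (1.2). Section 3, which is not needed for that proof, recovers the trace inequality and the subgradient formula.

## 2. The conjugacy formula.

For $X,Y\in\mathcal H$, call $X$ *maximal for* $Y$ if

$$\operatorname{tr}U^*XUY\le\operatorname{tr}XY\quad\text{for every unitary }U.$$

Since the unitary group is compact, every $X$ is unitarily similar to a matrix that is maximal for $Y$.

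**LEMMA 2.1.** *If $X$ is maximal for $Y$, then any unitary $V$ that diagonalizes $X+Y$ diagonalizes both $X$ and $Y$.*

*Proof.* Replacing $X,Y$ by $V^*XV,V^*YV$ preserves maximality, so assume that $X+Y$ is diagonal. Then $X_{ij}Y_{ji}=-|X_{ij}|^2$ for $i\ne j$. Let $S$ be the identity matrix with its $k$th diagonal entry changed to $-1$. Passing from $X$ to $S^*XS$ negates exactly the off-diagonal entries in row $k$ and column $k$, so

$$0\ \ge\ \operatorname{tr}S^*XSY-\operatorname{tr}XY\ =\ 4\sum_{j\ne k}|X_{kj}|^2 .$$

As $k$ is arbitrary, $X$ is diagonal, and hence so is $Y$. □

**THEOREM 2.2** (Lewis). *Every symmetric function $f:\mathbb R^n\to(-\infty,+\infty]$ satisfies $(f_{\mathcal H})^*=(f^*)_{\mathcal H}$.*

*Proof.* Fix $Y\in\mathcal H$. Since $f_{\mathcal H}$ is unchanged by unitary similarity, the supremum over $X$ in (1.1) may be restricted to any set containing all the matrices maximal for $Y$. By Lemma 2.1, after a permutation of the columns of $V$, each such matrix has the form

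$$X=V\operatorname{diag}(x)V^*,\quad\text{with }x\in\mathbb R^n,\ V\text{ unitary, and }V^*YV=\operatorname{diag}\lambda(Y).$$

For every $X$ of this form, the symmetry of $f$ gives

$$\operatorname{tr}XY-f_{\mathcal H}(X)=x^T\lambda(Y)-f(x).$$

The supremum of the right-hand side over $x\in\mathbb R^n$ is $f^*(\lambda(Y))$. □

The proof allows infinite values throughout. In particular, when $f\equiv+\infty$ both sides are identically $-\infty$. Convexity now follows as in [10].

**COROLLARY 2.3.** *Let $f:\mathbb R^n\to(-\infty,+\infty]$ be symmetric. If $f$ is convex and lower semicontinuous, then so is $f_{\mathcal H}$.*

*Proof.* The case $f\equiv+\infty$ is trivial. For any other lower semicontinuous convex $f$, the biconjugation theorem [15, Theorem 12.2] says that $f^*$ never equals $-\infty$ and that $f^{**}=f$. Permuting the variable in (1.1) shows that $f^*$ is symmetric. Theorem 2.2, applied to $f^*$, gives $f_{\mathcal H}=((f^*)_{\mathcal H})^*$, which is a supremum of continuous affine functions. □

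## 3. The trace inequality and subgradients.

So far the order of the eigenvalues has played no role. If we order the eigenvalues of the sum in Lemma 2.1, those of both summands are ordered automatically, even when some are repeated.

**THEOREM 3.1** (Fan, Theobald). *Inequality (1.3) holds for all $X,Y\in\mathcal H$. It is an equality exactly when some unitary $V$ satisfies*

$$V^*XV=\operatorname{diag}\lambda(X)\quad\text{and}\quad V^*YV=\operatorname{diag}\lambda(Y).\tag{3.1}$$

*In that case every unitary $V$ with $V^*(X+Y)V=\operatorname{diag}\lambda(X+Y)$ satisfies (3.1).*

*Proof.* Suppose first that $X$ is maximal for $Y$, and take any unitary $V$ with $V^*(X+Y)V=\operatorname{diag}\lambda(X+Y)$. By Lemma 2.1, $V^*XV=\operatorname{diag}(x)$ and $V^*YV=\operatorname{diag}(y)$, where $x+y$ is nondecreasing.

Let $i<j$. Exchanging $x_i$ and $x_j$ is a unitary similarity of $X$, and it changes $\operatorname{tr}XY$ by $-(x_j-x_i)(y_j-y_i)$. The numbers $x_j-x_i$ and $y_j-y_i$ thus have a nonnegative product. They also have a nonnegative sum, so both are nonnegative. Hence $x=\lambda(X)$ and $y=\lambda(Y)$, which gives (3.1) and $\operatorname{tr}XY=\lambda(X)^T\lambda(Y)$.

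For general $X$, apply this to a unitarily similar matrix that is maximal for $Y$. We obtain

$$\max_{U\text{ unitary}}\operatorname{tr}U^*XUY=\lambda(X)^T\lambda(Y).$$

This proves (1.3). If equality holds, then $X$ is itself maximal for $Y$, and the first part of the proof applies. Conversely, (3.1) plainly implies equality. □

For a function $g$ on $\mathbb R^n$ or $\mathcal H$, and a point $u$ where $g$ is finite, the *subdifferential* is

$$\partial g(u)=\{v\mid g(u)+g^*(v)=\langle u,v\rangle\}.$$

The last result is [10, Theorem 3.1], and the deduction is Lewis's.

**COROLLARY 3.2.** *Let $f:\mathbb R^n\to(-\infty,+\infty]$ be symmetric, and let $X,Y\in\mathcal H$ with $f(\lambda(X))$ finite. Then $Y\in\partial f_{\mathcal H}(X)$ exactly when $\lambda(Y)\in\partial f(\lambda(X))$ and some unitary $V$ satisfies (3.1).*

*Proof.* By Theorem 2.2, the quantity $f_{\mathcal H}(X)+(f_{\mathcal H})^*(Y)-\operatorname{tr}XY$ equals

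$$\big[f(\lambda(X))+f^*(\lambda(Y))-\lambda(X)^T\lambda(Y)\big]+\big[\lambda(X)^T\lambda(Y)-\operatorname{tr}XY\big].$$

The first bracket is nonnegative by (1.1), and the second by Theorem 3.1. Their sum vanishes exactly when both do, and these are the two stated conditions. □

Sign changes and transpositions are real orthogonal matrices, and the orthogonal group is compact. All the statements and proofs above therefore hold for real symmetric matrices, with "orthogonal" in place of "unitary."
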